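\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}

\title{Liquidation of an indivisible asset: sharp bounds on the iterated concave envelopes and a test for finiteness of the value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fabre, Royer and Touzi expressed the value of selling an indivisible asset, for an agent with access to fair gambles, as a limit of alternating concave envelopes. We determine the size of all the iterates, for any nondecreasing concave utility, any diffusion in their model, and any nonnegative initial cash of finite utility. After $n$ rounds, the utility gain is at least half the gain of the best static schedule for selling a divisible asset in $n+1$ lots, and at most twice the gain with $n+2$ lots. Both constants are optimal for $n\ge1$. This yields a necessary and sufficient integral test for the value to be finite. The test can fail while every iterate is finite. The gain then grows at most linearly in $n$, and at most like $n^p$ for constant relative risk aversion $p<1$; both bounds are attained exactly. When the value is finite, the iterates can converge arbitrarily slowly, even for Black--Scholes dynamics and an analytic utility function.
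\end{abstract}

\section{Introduction}

An agent owns one unit of an asset which can be neither split nor hedged, and she chooses when to sell it. In the meantime she may stake her cash on fair gambles which are uncorrelated with the asset. Henderson and Hobson \cite{hh} solved this problem for a power utility and a geometric Brownian motion, and found that a risk averse agent can benefit from gambling; see also \cite{hh13}.

Fabre, Royer and Touzi \cite{frt} allowed a general concave utility $U$ and a general scalar diffusion. They identified the value function $V$ as the increasing limit of functions $\bar U^j$, obtained by taking concave envelopes alternately in the price and in the cash variable. They also showed that, in the interior of the domain, $V$ is either finite everywhere or infinite everywhere.

Two questions remain. Which of these alternatives holds for given data? And how much do finitely many iterates, which are all that one can compute, say about $V$? In the example worked out in \cite{frt}, the iteration is stated to end at $\bar U^2$ at the latest, also when the value is infinite. One could therefore hope to strengthen the general theorem by showing that an infinite value is detected after finitely many steps, and that a finite value is approached at some universal rate. We answer the first question completely, and we show that neither strengthening is possible.

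Our main result compares the iterates with a static problem. Let $V_n$ be the iterate which involves $n$ envelopes in the cash variable, that is, $n$ rounds of gambling. Let $L_k$ be the best utility gain of an agent who cannot gamble, but who may cut the asset into $k$ lots and sell each lot at a limit price fixed in advance. For initial cash $x\ge0$ with $U(x)>-\infty$, we prove that
$$
\tfrac12 L_{n+1}\;\le\;V_n-U(x)\;\le\;2L_{n+2},\qquad 0\le n\le\infty,
$$
and that both constants are optimal for $n\geq1$. Since $L_\infty$ has an explicit expression, this gives an integral test for $V<\infty$. For instance, for a geometric Brownian motion with $\gamma=2\mu/\sigma^2\in(0,1)$, the value is finite if and only if $\int^\infty U'(w)^{1/\gamma}dw<\infty$.

Finiteness of all the iterates is a strictly weaker condition. For the same range of $x$ we prove that $V_n-U(x)\le(n+1)(V_0-U(x))$, and we give a model with logarithmic utility in which equality holds for every $n$. For power utility with risk aversion $p<1$ we also find the best constant, which is of order $n^p$. It is attained by the geometric Brownian motion with $\gamma=p$, and this corrects one case of \cite[Proposition 3.7]{frt}. Finally, we construct models with finite value in which $V-V_n$ tends to zero as slowly as we please.

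The closest earlier results concern power utility and geometric Brownian motion. In particular, for $\gamma=p<1$ the value without gambles is finite by \cite[Proposition 6]{hh}, while the strategies of \cite[Proposition 7]{hh} have unbounded expected utility. We are not aware of an earlier finiteness criterion for general data, or of earlier estimates of the growth of the iterates.

Several ideas in the proofs come from elsewhere. Gambling at new maxima of the price and selling after a loss is the pattern of \cite[Section 4.1]{hh}. Threshold schedules for a divisible position are studied in \cite{hh11}. The way the factor $1/2$ arises, and the example showing that it is optimal, are adapted from prophet inequalities \cite{ks,al}. The decomposition into marginal units behind the formula for $L_\infty$ is familiar in irreversible investment \cite{bk}, and Lemma \ref{lem:monge} uses the exchange argument known for Monge graphs \cite{ast}. The main new tool is Lemma \ref{lem:major}. It builds a majorant which is concave in the price variable, and which fails to be concave in cash by at most a fixed cost per lot.

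Section \ref{sect:form} fixes the notation and Section \ref{sect:main} states the results. The comparison with the static problem is proved in Section \ref{sect:comp}. Section \ref{sect:fin} deals with finiteness, growth and slow convergence. The computations for power utility are in the Appendix.

\section{Problem formulation}\label{sect:form}

We use the model of \cite{frt}. The asset price solves
$$
dY_t=Y_t\big[\mu(Y_t)dt+\sigma(Y_t)dB_t\big],\qquad Y_0=y>0,
$$
with $\mu,\sigma$ bounded and locally Lipschitz on $(0,\infty)$, and $\sigma>0$. Let $S$ be an increasing scale function, so that $2\mu S'+y\sigma^2S''=0$, and let $R:=S^{-1}$. Every smooth $S$ with $S'>0$ arises in this way: put $\beta:=-yS''/S'$, $\sigma:=(1+\beta^2)^{-1/2}$ and $\mu:=\beta\sigma^2/2$.

The utility $U:[0,\infty)\to\R\cup\{-\infty\}$ is nondecreasing, concave and finite on $(0,\infty)$, with $U(0)=U(0+)$. We write $U'$ for its right derivative, and
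$$
I:=\{x\ge0:\ U(x)>-\infty\},\qquad D:=\{(x,y)\in\R\times(0,\infty):\ x+y\ge0\}.
$$
For $(x,y)\in D$, the value $V(x,y)$ is the supremum of $\E[U(X_\tau+Y_\tau)]$ over finite stopping times $\tau$ and c\`adl\`ag martingales $X$ with $X_0=x$ and $[X,B]=0$. Admissibility requires that $X+Y\ge0$ up to $\tau$, and that $U(X+Y)^-$, stopped at $\tau$, be of class (D).

On $\bar D:=\{(x,S(y)):(x,y)\in D\}$, define
$$
\bar U^0(x,z):=U(x+R(z)),\qquad
\bar U^{2n+1}:=(\bar U^{2n})^{{\rm conc}_z},\qquad
\bar U^{2n+2}:=(\bar U^{2n+1})^{{\rm conc}_x}.
$$
Concave envelopes are taken along the sections of $\bar D$. They are suprema of chords, and may equal $+\infty$. We set
$$
V_n(x,y):=\bar U^{2n+1}(x,S(y)),\qquad V_\infty:=\sup_nV_n .
$$
These functions do not depend on the affine normalization of $S$.

We assume, as in \cite{frt}, that the filtration carries a Brownian motion independent of $B$, or may be enriched by a sequence of independent uniform variables. Then \cite[Theorem 3.2]{frt} states that
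\begin{equation}\label{eq:frt}
V=V_\infty\quad\text{on }D .
\end{equation}
This is the only result of \cite{frt} that we use; our statements about $V$ are proved for $V_\infty$. For the interpretation, recall that $V_0$ is the value without gambles when it is locally bounded \cite[Proposition 3.1]{frt}. Also, $V_n$ is the expected utility of the strategy with $n$ lotteries constructed in \cite[Section 5.1]{frt}, when that strategy exists.

We now define the static problem. Let $Y^*:=\sup_tY_t$. For $b\ge y$,
$$
\pi_y(b):=\Pb[Y^*\ge b]=\lim_{\varepsilon\downarrow0}\frac{S(y)-S(\varepsilon)}{S(b)-S(\varepsilon)}\in(0,1],
$$
and $\pi_y(b)\pi_b(b')=\pi_y(b')$ for $y\le b\le b'$. A \emph{ladder} is a finite, possibly empty, list $\ell=(b_i,\theta_i)_{1\le i\le k}$ of \emph{lots}, with levels $b_i\ge y$ and sizes $\theta_i\ge0$. Lot $i$ is sold when the price first reaches $b_i$, and brings nothing if this never happens. We write $\#\ell:=k$ and $|\ell|:=\sum_i\theta_i$. For $x\in I$ and $1\le k\le\infty$, let
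\begin{align*}
J(x,\ell)&:=\E\Big[U\Big(x+\sum_i\theta_ib_i\ind_{\{Y^*\ge b_i\}}\Big)\Big]-U(x),\\
L_k(x,y)&:=\sup\big\{J(x,\ell):\ \#\ell\le k,\ |\ell|\le1\big\}.
\end{align*}
Finally, for $\lambda,q\ge0$, define
\begin{equation}\label{eq:g}
g_{\lambda,y}(q):=\sup_{b\ge y}\Big\{q\,\pi_y(b)-\frac\lambda b\Big\}.
\end{equation}
This function is nondecreasing in $q$. It satisfies $0\le g_{\lambda,y}(q)\le q$, the first inequality being obtained as $b\to\infty$.

\section{Main results}\label{sect:main}

\subsection{General utility function}

\begin{Theorem}\label{thm:main}
For all $x\in I$, $y>0$ and $0\le n\le\infty$,
\begin{equation}\label{eq:main}
\tfrac12\,L_{n+1}(x,y)\;\le\;V_n(x,y)-U(x)\;\le\;2\,L_{n+2}(x,y).
\end{equation}
For each $1\le n\le\infty$, neither constant can be improved.
\end{Theorem}

We shall see that $L_{n+2}\le2L_{n+1}$, so the two sides of \eqref{eq:main} are always of the same order. The next theorem computes $L_\infty$ and decides when the problem is well posed.

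\begin{Theorem}\label{thm:test}
{\rm(i)} For $x\in I$ and $y>0$,
$$
L_\infty(x,y)=\inf_{\lambda\ge0}\Big\{\lambda+\int_x^\infty g_{\lambda,y}\big(U'(w)\big)\,dw\Big\}.
$$
{\rm(ii)} We have $V<+\infty$ on $D$ if
\begin{equation}\label{eq:test}
\int_1^\infty\sup_{b\ge1}\Big\{\pi_1(b)U'(w)-\frac\lambda b\Big\}\,dw<\infty\quad\text{for some }\lambda>0 .
\end{equation}
Otherwise $V=+\infty$ on ${\rm int}(D)$.

\noindent{\rm(iii)} If $\sup_{b\ge1}\pi_1(b)U(b)<\infty$, then $V_n<+\infty$ on $D$ for every finite $n$. Otherwise $V_1=+\infty$ on ${\rm int}(D)$.
\end{Theorem}

\begin{Corollary}\label{cor:test}
{\rm(i)} Let $Y$ be a geometric Brownian motion with $\gamma:=2\mu/\sigma^2\in(0,1)$. For any $U$, we have $V<+\infty$ if and only if $\int_1^\infty U'(w)^{1/\gamma}dw<\infty$.

\noindent{\rm(ii)} Let $U(w)=w^{1-p}$ with $0<p<1$, or $U=\ln$ with $p=1$. For any diffusion, we have $V<+\infty$ if and only if
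$$
\int_1^\infty\big(b^{1-p}\pi_1(b)\big)^{1/p}\,\frac{db}b<\infty .
$$
\end{Corollary}

For $p=1$ the last condition reads $\E[\ln Y^*]<\infty$. Thus the value of a logarithmic gambler is infinite exactly when that of an agent who sells at the overall maximum is infinite.

By Theorem \ref{thm:test} (iii), an infinite value shows up either after one round of gambling or at no finite stage. The next result gives the fastest possible growth in the second case.

\begin{Theorem}\label{thm:linear}
For all $x\in I$, $y>0$ and finite $n$,
$$
V_n(x,y)-U(x)\;\le\;(n+1)\big(V_0(x,y)-U(x)\big).
$$
Equality is attained for every $n$ in the model $U=\ln$, $\sigma\equiv1$, $\mu(y)=\frac{y}{2(1+y)}$, where
\begin{equation}\label{eq:logex}
V_n(x,y)=\ln x+(n+1)\ln(1+y)\qquad\text{for }x\ge1 .
\end{equation}
\end{Theorem}

In this example, an agent with cash $x=1$ who cannot gamble does best to sell at once. Yet each round of fair gambling multiplies her certainty equivalent wealth by $1+y$.

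Finiteness of the value does not bring any rate of convergence.

\begin{Theorem}\label{thm:slow}
Let $Y$ be a geometric Brownian motion with $\gamma\in(0,1)$, and let $(\varepsilon_n)_{n\ge0}$ decrease strictly to $0$. There is a utility function $U$, real analytic, strictly increasing and strictly concave on $(0,\infty)$, with $U(0)=0$, $U'(0+)=\infty$ and $U'(\infty)=0$, such that $V<+\infty$ and
$$
V(0,1)-V_n(0,1)\ge\varepsilon_n\qquad\text{for all }n\ge0 .
$$
\end{Theorem}

\subsection{The power utility case}

In this subsection $0<p<1$, $a:=1-p$ and $U(w)=w^a$. This is an increasing affine transform of the function $U_p$ of \cite{frt}. The diffusion is arbitrary. For $y>0$ and $1\le k\le\infty$, set
$$
\alpha_j:=(2^jy)^a\,\pi_y(2^jy),\quad j\ge0,\qquad
N_k:=\sup_{A}\Big(\sum_{j\in A}\alpha_j^{1/p}\Big)^p,
$$
where $A$ ranges over the finite sets of at most $k$ indices.

\begin{Proposition}\label{prop:lp}
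For $0\le n\le\infty$,
$$
\tfrac12\big(1-2^{-a/2}\big)^2N_{n+1}\;\le\;V_n(0,y)\;\le\;4N_{n+1}.
$$
\end{Proposition}

So the iterates pass from the $\ell^\infty$ norm of $\alpha$ to its $\ell^{1/p}$ norm, one price scale per round. For $y=1$, every positive nonincreasing sequence with $\alpha_0=1$ occurs: take $S(0+)=0$ and $S(2^j)=2^{ja}/\alpha_j$.

We can also identify the extremal diffusion. Define
\begin{equation}\label{eq:cn}
c_0:=1,\qquad c_{n+1}:=c_n+p\,(a/c_n)^{a/p}.
\end{equation}

\begin{Proposition}\label{prop:crit}
We have $c_n\sim a^an^p$ as $n\to\infty$, and
$$
V_n(x,y)\le x^a+c_nV_0(0,y)\qquad\text{for }x\ge0,\ y>0,\ n<\infty .
$$
If $Y$ is a geometric Brownian motion with $\gamma=p$, equality holds: $V_n(x,y)=x^a+c_ny^a$ for $x\ge0$.
\end{Proposition}

\begin{Remark}
For $\gamma=p<1$, Proposition 3.7 (iv-a) in the arXiv version of \cite{frt} asserts that $\bar U^2=+\infty$. The conclusion $V=+\infty$ drawn there is correct, but all the iterates are finite. The reason for the discrepancy is that $z\mapsto(x+z^{1/a})^a$, although convex and unbounded for $x>0$, has the affine majorant $x^a+z$. The case $n=0$ of our formula agrees with \cite[Proposition 6]{hh}.
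\end{Remark}

\section{Comparing the iterates with ladders}\label{sect:comp}

This section proves Theorem \ref{thm:main}. Since $V_n\uparrow V_\infty$ and $L_k\uparrow L_\infty$, it is enough to prove \eqref{eq:main} for finite $n$. We begin with some elementary facts.

\begin{Lemma}\label{lem:basic}
{\rm(i)} $V_n$ is nondecreasing in $x$.

\noindent{\rm(ii)} For $x\in I$ and $y\le b$, we have $V_n(x,y)\ge\pi_y(b)V_n(x,b)+(1-\pi_y(b))U(x)$.

\noindent{\rm(iii)} For $r\in[0,1]$, we have $V_{n+1}(rx'+(1-r)x'',y)\ge rV_n(x',y)+(1-r)V_n(x'',y)$, whenever the two values of $V_n$ exceed $-\infty$.
\end{Lemma}

\begin{proof}
A translation in the direction of increasing $x$ maps $\bar D$ into itself, maps segments to segments, and does not decrease $\bar U^0$. So (i) follows by induction on the number of envelopes. For (ii), use the concavity of $\bar U^{2n+1}(x,\cdot)$ on $[S(\varepsilon),S(b)]$ together with $V_n(x,\varepsilon)\ge U(x)$, and let $\varepsilon\downarrow0$. Claim (iii) holds because $\bar U^{2n+3}\ge(\bar U^{2n+1})^{{\rm conc}_x}$.
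\end{proof}

\begin{Lemma}\label{lem:J}
Fix $y$ and write $\pi:=\pi_y$. Let $x\in I$, and let $\ell=(b_i,\theta_i)_{i\le k}$ be a ladder.

\noindent{\rm(i)} $J(\cdot,\ell)$ is nonincreasing, and $J(x,\ell)\le\max(1,|\ell|)\,L_k(x,y)$.

\noindent{\rm(ii)} If $\ell'$ is obtained by adding a lot $(b,\theta)$ to $\ell$, then
$$
J(x,\ell')\ge\pi(b)\big[U(x+\theta b)-U(x)\big]+J(x+\theta b,\ell).
$$
{\rm(iii)} With $w_i:=x+\sum_{j\le i}\theta_jb_j$, we have
$$
J(x,\ell)\ge\sum_{i=1}^k\pi(b_i)\big[U(w_i)-U(w_{i-1})\big],
$$
with equality if $b_1\le\dots\le b_k$. Moreover, $L_{k+1}\le L_k+L_1$.
\end{Lemma}

\begin{proof}
Claim (i) follows from the concavity of $U$; if $|\ell|>1$, divide all sizes by $|\ell|$.

For (ii), let $P\ge0$ be the random proceeds of $\ell$, and let $E:=\{Y^*\ge b\}$. Then
$$
U(x+\theta b\ind_E+P)-U(x)\ge\ind_E\big[U(x+\theta b)-U(x)\big]+U(x+\theta b+P)-U(x+\theta b).
$$
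This is an equality on $E$, and follows from concavity off $E$. Take expectations.

Iterating (ii) gives the inequality in (iii). If the levels are ordered, the events $\{Y^*\ge b_i\}$ are nested, which gives equality. When $|\ell|\le1$, the last term of the sum is at most $L_1(x,y)$ by concavity. This proves the final claim.
\end{proof}

\subsection{Lower bound}

The agent imitates a ladder as follows. At each level but the last, she stakes the asset and her past winnings on a fair lottery. After a loss she sells, and is left with her initial cash. After a win she still owns the whole asset.

\begin{Lemma}\label{lem:lower}
Let $x\in I$. For every ladder $\ell$ with $\#\ell\le n+1$,
$$
V_n(x,y)-U(x)\ge\frac{J(x,\ell)}{1+|\ell|}.
$$
\end{Lemma}

\begin{proof}
After adding lots of size zero and reordering, we may assume that $\#\ell=n+1$ and $b_0:=y\le b_1\le\dots\le b_{n+1}$. Put
$$
u(t):=U(x+t)-U(x),\qquad p_i:=\pi_y(b_i),\qquad t_i:=\sum_{j\le i}\theta_jb_j,\qquad s_i:=1+\sum_{j>i}\theta_j .
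$$
By concavity, $s\,u(t/s)\ge u(t)$ for $s\ge1$ and $t\ge0$. For $0\le i\le n$, define
\begin{align*}
A_i&:=s_ip_i\big[V_{n-i}(x+t_i/s_i,\,b_i)-U(x)\big],\\
A_i'&:=s_ip_{i+1}\big[V_{n-i}(x+t_i/s_i,\,b_{i+1})-U(x)\big].
\end{align*}
Lemma \ref{lem:basic} (ii) gives
$$
A_i\ge(p_i-p_{i+1})\,s_iu(t_i/s_i)+A_i'\ge(p_i-p_{i+1})\,u(t_i)+A_i'.
$$
For $i<n$, we use the convex combination
$$
\frac{t_i}{s_i}=\frac{s_{i+1}}{s_i}\cdot\frac{t_{i+1}}{s_{i+1}}+\frac{\theta_{i+1}}{s_i}\cdot(-b_{i+1}).
$$
Since $V_{n-i-1}(x-b_{i+1},b_{i+1})\ge U(x)$, Lemma \ref{lem:basic} (iii) yields $A_i'\ge A_{i+1}$. For $i=n$, we have $s_n\ge\theta_{n+1}$, and therefore
$$
A_n'\ge p_{n+1}s_n\,u(t_n/s_n+b_{n+1})\ge p_{n+1}u(t_n+s_nb_{n+1})\ge p_{n+1}u(t_{n+1}).
$$
Chaining these inequalities, we get
$$
(1+|\ell|)\big[V_n(x,y)-U(x)\big]=A_0\ge\sum_{i=1}^n(p_i-p_{i+1})u(t_i)+p_{n+1}u(t_{n+1})=J(x,\ell).\qedhere
$$
\end{proof}

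The first inequality in \eqref{eq:main} follows by taking the supremum over ladders with $|\ell|\le1$.

\subsection{Upper bound}

Fix $x_0\in I$ and $y_0>0$. If $S(0+)=-\infty$, then $\pi_{y_0}\equiv1$ and $L_k(x_0,y_0)=\sup U-U(x_0)$, so the upper bound follows from $V_n\le\sup U$. We may therefore normalize
$$
S(0+)=0,\qquad S(y_0)=1,\qquad\text{so that}\quad\pi(b):=\pi_{y_0}(b)=1/S(b).
$$
Put $w_0:=x_0+y_0>0$. Throughout this subsection, ladders and $J$ refer to the initial price $y_0$.

We replace the constraints on a ladder by a price $\lambda\ge0$ per unit of asset and a price $\kappa\ge0$ per lot:
$$
Q(w):=\sup_\ell\big\{J(w,\ell)-\lambda|\ell|-\kappa\,\#\ell\big\},\qquad w\ge w_0 .
$$
The function $Q$ is nonnegative and nonincreasing.

\begin{Lemma}\label{lem:major}
For all $\lambda,\kappa\ge0$ and finite $n$,
$$
V_n(x_0,y_0)\le U(w_0)+Q(w_0)+\lambda+(n+1)\kappa .
$$
\end{Lemma}

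\begin{proof}
We may assume that $Q(w_0)<\infty$. Write $g:=g_{\lambda,y_0}$.

\smallskip\noindent\textit{Step 1: Construction of a majorant.}
For $w\ge w_0$ and $z\in(0,S(\infty))$, let
$$
\psi_w(z):=\sup_{0\le q\le U'(w)}\{q-zg(q)\}.
$$
This function is convex in $z$, and $0\le\psi_w\le U'(w)$. If $z\ge1$, the choice $b=R(z)$ in \eqref{eq:g} gives $g(q)\ge q/z-\lambda/R(z)$, so that $R(z)\psi_w(z)\le\lambda z$. If $z<1$, then $R(z)<y_0$. In both cases,
\begin{equation}\label{eq:psi}
(R(z)-y_0)\,\psi_w(z)\le\lambda z .
\end{equation}
For $\xi\in\R$, define
$$
T_w(\xi,z):=U(w)+zQ(w)+(\xi-w)\psi_w(z),\qquad
F(\xi,z):=\inf_{w\ge\xi\vee w_0}T_w(\xi,z).
$$
When $w\ge\xi\vee w_0$, the function $T_w(\xi,\cdot)$ is concave, and
$$
T_w(\xi,z)\ge U(w)+(\xi-w)U'(w)\ge U(w_0)-(w_0-\xi)^+U'(w_0).
$$
Hence $F$ is finite and concave in $z$. The first of these two inequalities also shows that
\begin{equation}\label{eq:FU}
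F(\xi,z)\ge U(\xi)\qquad\text{for }\xi\ge0 .
\end{equation}

\smallskip\noindent\textit{Step 2: $F$ is concave in $\xi$ up to an error $\kappa z$.}
We claim that
\begin{equation}\label{eq:key}
F(\xi,z)\le T_w(\xi,z)+\kappa z\qquad\text{for all }\xi\in\R\text{ and all }w\ge w_0 .
\end{equation}
This is clear if $w\ge\xi$. If $w<\xi$, let $q:=\frac{U(\xi)-U(w)}{\xi-w}\in[0,U'(w)]$. Apply Lemma \ref{lem:J} (ii) at $w$ with the additional lot $(b,(\xi-w)/b)$, and take the supremum over $\ell$ and $b\ge y_0$. This gives
$$
Q(w)\ge(\xi-w)g(q)-\kappa+Q(\xi).
$$
Consequently,
\begin{align*}
F(\xi,z)\le T_\xi(\xi,z)&=U(\xi)+zQ(\xi)\\
&\le U(w)+zQ(w)+(\xi-w)\big(q-zg(q)\big)+\kappa z\le T_w(\xi,z)+\kappa z .
\end{align*}

\smallskip\noindent\textit{Step 3: Induction.}
We show that, on $\bar D$,
\begin{equation}\label{eq:ind}
\bar U^{j}(x,z)\le F(x+y_0,z)+\big(\lambda+(n+1)\kappa\big)z\qquad\text{for }j\in\{2n,2n+1\}.
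\end{equation}
The right-hand side is concave in $z$, so it suffices to treat $j=2n$. By \eqref{eq:FU}, \eqref{eq:key} and \eqref{eq:psi}, for every $w\ge w_0$,
$$
\bar U^0(x,z)\le T_w(x+R(z),z)+\kappa z\le T_w(x+y_0,z)+(\lambda+\kappa)z .
$$
The infimum over $w\ge(x+y_0)\vee w_0$ gives \eqref{eq:ind} for $n=0$.

Suppose that \eqref{eq:ind} holds for $n$. By \eqref{eq:key}, for every $w\ge w_0$,
$$
\bar U^{2n+1}(x,z)\le T_w(x+y_0,z)+\big(\lambda+(n+2)\kappa\big)z\qquad\text{on }\bar D .
$$
This bound is affine in $x$, so it also holds for $\bar U^{2n+2}$. The same infimum over $w$ gives \eqref{eq:ind} for $n+1$.

Finally, evaluate \eqref{eq:ind} at $(x_0,1)$, and use $F(w_0,1)\le U(w_0)+Q(w_0)$.
\end{proof}

The next lemma shows that nothing is lost by putting a price on the number of lots. For fixed $\lambda\geq0$, let
$$
\eta_k:=\sup\big\{J(w_0,\ell)-\lambda|\ell|:\ \#\ell\le k\big\},\qquad k\ge0 .
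$$
This sequence is nondecreasing, and $\eta_0=0$.

\begin{Lemma}\label{lem:monge}
For $k\ge1$, we have $\eta_{k-1}+\eta_{k+1}\le2\eta_k$.
\end{Lemma}

\begin{proof}
Let $\phi_b(w):=\pi(b)U'(w)-\lambda/b$, and $\Gamma(s,t):=\sup_{b\ge y_0}\int_s^t\phi_b$ for $w_0\le s\le t$. By Lemma \ref{lem:J} (iii), $\eta_k$ is the supremum of the weight $\sum_{i=1}^k\Gamma(t_{i-1},t_i)$ over all chains $w_0=t_0\le t_1\le\dots\le t_k$ of $k$ intervals.

\smallskip\noindent\textit{Step 1.}
We first prove that, for $w_0\le r_1\le r_2\le r_3\le r_4$,
\begin{equation}\label{eq:quad}
\Gamma(r_1,r_3)+\Gamma(r_2,r_4)\ge\Gamma(r_1,r_4)+\Gamma(r_2,r_3).
\end{equation}
Fix two levels $b,b'$, and set $\Sigma:=\int_{r_1}^{r_4}\phi_b+\int_{r_2}^{r_3}\phi_{b'}$ and $\delta:=\phi_{b'}-\phi_b$. Using the pairs of levels $(b',b)$, $(b,b)$ and $(b,b')$ on the left-hand side of \eqref{eq:quad}, we see that it is at least
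$$
\Sigma+\max\Big\{\int_{r_1}^{r_2}\delta,\ -\int_{r_2}^{r_3}\delta,\ \int_{r_3}^{r_4}\delta\Big\}.
$$
The function $\delta$ is monotone. So if $\int_{r_2}^{r_3}\delta>0$, then $\delta$ is positive on $[r_1,r_2]$ or on $[r_3,r_4]$. The maximum is therefore nonnegative, and \eqref{eq:quad} follows.

\smallskip\noindent\textit{Step 2.}
Take a chain $(s_i)$ of $k-1$ intervals and a chain $(t_i)$ of $k+1$ intervals. It suffices to find two chains of $k$ intervals with at least the same total weight. Let $i\le k-1$ be the largest index with $s_i\le t_{i+1}$; the index $0$ qualifies.

If $i=k-1$, remove the last interval from $(t_i)$, and append an interval of the same length to $(s_i)$. This moves it to the left. Its weight does not decrease, because each $\phi_b$ is nonincreasing.

If $i<k-1$, then $s_i\le t_{i+1}\le t_{i+2}<s_{i+1}$. By \eqref{eq:quad}, the chains
$$
(s_0,\dots,s_i,t_{i+2},\dots,t_{k+1})\qquad\text{and}\qquad(t_0,\dots,t_{i+1},s_{i+1},\dots,s_{k-1})
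$$
have the required property.
\end{proof}

\begin{proof}[Proof of the second inequality in \eqref{eq:main}]
We may assume that $\lambda:=L_{n+2}(x_0,y_0)$ is finite. Let $\#\ell\le n+1$, and add the lot $(y_0,1)$ to $\ell$. Lemma \ref{lem:J} (ii) and (i) give
$$
U(w_0)-U(x_0)+J(w_0,\ell)\le(1+|\ell|)\lambda .
$$
Hence $U(w_0)+\eta_{n+1}\le U(x_0)+\lambda$. By Lemma \ref{lem:monge}, the sequence $(\eta_k)$ is finite and concave. With $\kappa:=\eta_{n+1}-\eta_n\ge0$, it follows that
$$
Q(w_0)\le\sup_{k\ge0}\{\eta_k-k\kappa\}=\eta_{n+1}-(n+1)\kappa .
$$
Lemma \ref{lem:major} now yields $V_n(x_0,y_0)\le U(w_0)+\eta_{n+1}+\lambda\le U(x_0)+2\lambda$.
\end{proof}

\subsection{Optimality of the constants}

In both examples the starting point is $(0,1)$, and $S$ is smooth with $S'>0$, $S(0+)=0$ and $S(1)=1$.

\medskip\noindent\textit{The constant $2$.}
Let $U(w)=w$ and $0<\varepsilon<1/2$. Choose $S$ with $S(1-\varepsilon)=\varepsilon$ and $S(b)=b$ for $b\ge1$. Then $J(0,\ell)=|\ell|$, so $L_k(0,1)=1$ for all $k$. On the other hand, the chord of $R$ between $z=\varepsilon$ and $z=b>1$ gives
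$$
V_n(0,1)\ge\frac{b-1}{b-\varepsilon}(1-\varepsilon)+\frac{1-\varepsilon}{b-\varepsilon}\,b\;\longrightarrow\;2(1-\varepsilon)\qquad\text{as }b\to\infty .
$$

\medskip\noindent\textit{The constant $1/2$.}
Let $K>2$ and $U(w)=w\wedge K$. Choose $S$ with $S(b)\ge b$ on $(0,2]$, $S(2)=K$ and $S(K^2)=K+1$. Then $R(z)\le z\wedge2$ for $z\le K$. Define $f$ on $\bar D$ by
$$
f(x,z):=\big(x+(1+2/K)z\big)\wedge K\quad\text{for }z\le K,\qquad f(x,z):=K\quad\text{for }z>K .
$$
This function dominates $\bar U^0$ and is concave in $x$. It is also concave in $z$. Indeed, if $x\ge-2$ the first formula is valid for all $z$, and if $x<-2$ the section of $\bar D$ lies in $\{z>K\}$. Hence $V_n(0,1)\le1+2/K$ for all $n\le\infty$.

The ladder with the two lots $(1,1-1/K)$ and $(K^2,1/K)$ shows that
$$
L_2(0,1)\ge1-\frac1K+\frac{K-1}{K+1}\;\longrightarrow\;2\qquad\text{as }K\to\infty .
$$
Since $L_{n+1}\ge L_2$ for $n\ge1$, the proof of Theorem \ref{thm:main} is complete. \qed

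\section{Finiteness, growth and slow convergence}\label{sect:fin}

\subsection{The integral test}

\begin{proof}[Proof of Theorem \ref{thm:test}]
(i) Write $g:=g_{\lambda,y}$. We first check that
\begin{equation}\label{eq:lagr}
\sup_\ell\{J(x,\ell)-\lambda|\ell|\}=\int_x^\infty g(U'(w))\,dw .
\end{equation}
For a ladder with ordered levels, Lemma \ref{lem:J} (iii) gives
$$
J(x,\ell)-\lambda|\ell|=\sum_i\int_{w_{i-1}}^{w_i}\Big(\pi_y(b_i)U'(w)-\frac\lambda{b_i}\Big)dw\le\int_x^\infty g(U'(w))\,dw .
$$
Conversely, let $\delta>0$, and apply the inequality of Lemma \ref{lem:J} (iii) to lots $(b_i,\delta/b_i)$ with arbitrary levels. Optimizing each level separately shows that the left-hand side of \eqref{eq:lagr} is at least
$$
\delta\sum_{i\ge1}g(U'(x+i\delta))\ge\int_{x+\delta}^\infty g(U'(w))\,dw .
$$
Letting $\delta\downarrow0$ proves \eqref{eq:lagr}.

It follows that $L_\infty(x,y)$ is at most the infimum in (i). For the reverse inequality, suppose that $L_\infty(x,y)<\infty$, and let $\Lambda(\theta):=\sup\{J(x,\ell):|\ell|\le\theta\}$. This function is finite and nondecreasing on $[0,\infty)$. It is concave, because two ladders can be merged after multiplying their sizes by $r$ and $1-r$. If $\lambda\ge0$ is a supergradient of $\Lambda$ at $1$, then
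$$
\lambda+\sup_\ell\{J(x,\ell)-\lambda|\ell|\}\le\Lambda(1)=L_\infty(x,y).
$$

(ii) By \eqref{eq:frt}, Theorem \ref{thm:main} and (i), condition \eqref{eq:test} is equivalent to $V(1,1)<\infty$. It remains to see that an infinite value propagates. The function $V$ is concave in $x$, concave in $z=S(y)$, and larger than $-\infty$ on ${\rm int}(D)$. So if $V(x,y)=+\infty$ at one point, then $V(1,y)=+\infty$. It follows that $V(1,\cdot)\equiv+\infty$, and then that $V=+\infty$ on ${\rm int}(D)$.

(iii) For $x>0$ we have $L_1(x,y)=\sup_{b\ge y}\pi_y(b)[U(x+b)-U(x)]$. For large $b$, the ratio $\pi_y(b)/\pi_1(b)$ is constant and $U(x+b)-U(b)$ is bounded. Hence $L_1(x,y)<\infty$ if and only if $\sup_{b\ge1}\pi_1(b)U(b)<\infty$.

If this holds, then $V_n(x,y)\le U(x)+2(n+2)L_1(x,y)<\infty$ for $x>0$, by Theorem \ref{thm:main} and Lemma \ref{lem:J} (iii). Lemma \ref{lem:basic} (i) extends the conclusion to $D$. If it fails, then $V_0(x,y)=+\infty$ for all $x>0$ and $y>0$, and Lemma \ref{lem:basic} (iii) gives $V_1=+\infty$ on ${\rm int}(D)$.
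\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:test}]
(i) Here $\pi_1(b)=b^{\gamma-1}$. The integral in \eqref{eq:test} is nonincreasing in $\lambda$, so we may take $\lambda>U'(1)$. For $0<q\le U'(1)$, the function $b\mapsto qb^{\gamma-1}-\lambda/b$ is maximal at $b=\big(\frac{\lambda}{(1-\gamma)q}\big)^{1/\gamma}\ge1$. Its maximum is a positive constant, depending only on $\lambda$ and $\gamma$, times $q^{1/\gamma}$.

(ii) For $p<1$, we use Proposition \ref{prop:lp}, proved in the Appendix, with $y=1$ and $n=\infty$. Since $\pi_1$ is monotone, $\sum_j\alpha_j^{1/p}$ converges if and only if the stated integral does.

For $U=\ln$, we have
$$
L_\infty(1,1)\le\E[\ln(1+Y^*)]\le\ln2+\int_1^\infty\pi_1(b)\,\frac{db}b .
$$
Conversely, the choice $b=w^2$ shows that the integrand in \eqref{eq:test} is at least $\pi_1(w^2)/w-\lambda/w^2$. So \eqref{eq:test} implies that $\int_1^\infty\pi_1(b)\,db/b<\infty$.
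\end{proof}

\subsection{Maximal growth}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
\textit{Step 1: The inequality.}
Fix $x_0\in I$, and put
$$
u(t):=U(x_0+t)-U(x_0),\qquad h(z):=\bar U^1(x_0,z)-U(x_0).
$$
The function $h$ is concave and $h(z)\ge u(R(z))\ge0$. If $h\equiv+\infty$ there is nothing to prove, so we assume that it is finite. Let
$$
\chi(z):=\sup_{t>0}\frac{u(t)-h(z)}t .
$$
This function is convex, and it is nonnegative, as one sees by letting $t\to\infty$. Since $u(t)-h(z)\le(t-R(z))U'(x_0+R(z))$, we also have $\chi(z)\le U'(x_0+R(z))$. Define
$$
G(t,z):=\begin{cases}u(t),&t\ge0,\\ t\chi(z),&t\le0,\end{cases}
\qquad
\hat G(t,z):=\begin{cases}u(t)\wedge t\chi(z),&t\ge0,\\ t\chi(z),&t\le0.\end{cases}
$$
Then $G$ is concave in $z$, $\hat G$ is concave in $t$, and $\hat G\le G\le\hat G+h$. We claim that, on $\bar D$,
\begin{equation}\label{eq:lin}
\bar U^j(x_0+t,z)-U(x_0)\le G(t,z)+(n+1)h(z)\qquad\text{for }j\in\{2n,2n+1\}.
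\end{equation}
By concavity in $z$, it suffices to treat $j=2n$. Let $n=0$. For $t\ge0$ we have $u(t+R(z))\le u(t)+h(z)$ by subadditivity. For $t\le0$ we have
$$
u(t+R(z))\le u(R(z))+tU'(x_0+R(z))\le h(z)+t\chi(z).
$$
If \eqref{eq:lin} holds for $n$, then $\bar U^{2n+1}-U(x_0)\le\hat G+(n+2)h$. This bound is concave in $t$, so it passes to $\bar U^{2n+2}$. Since $\hat G\le G$, we obtain \eqref{eq:lin} for $n+1$. The required inequality is the case $t=0$.

\smallskip\noindent\textit{Step 2: The example.}
Here $S(y)=\ln(1+y)$. For $x\ge1$ we have $\ln(x+y)\le\ln x+S(y)$, so $V_0(x,y)\le\ln x+S(y)$. By Step 1, $V_n(x,y)\le\ln x+(n+1)S(y)$.

For the reverse inequality, fix $\varepsilon\in(0,1)$. For any $w>0$,
$$
\pi_y(b)\big[\ln(w+\varepsilon b)-\ln w\big]=S(y)\,\frac{\ln(1+\varepsilon b/w)}{\ln(1+b)}\;\longrightarrow\;S(y)\qquad\text{as }b\to\infty .
$$
We can thus choose successively $n+1$ lots of size $\varepsilon$, with increasing levels, so that each term of the sum in Lemma \ref{lem:J} (iii) is at least $(1-\varepsilon)S(y)$. Lemma \ref{lem:lower} gives
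$$
V_n(x,y)-\ln x\ge\frac{(1-\varepsilon)(n+1)S(y)}{1+(n+1)\varepsilon},
$$
and \eqref{eq:logex} follows as $\varepsilon\downarrow0$.
\end{proof}

\subsection{Arbitrarily slow convergence}

\begin{proof}[Proof of Theorem \ref{thm:slow}]
Let $\Phi_n(U)$ denote $V_n(0,1)$ for the utility $U$. By the definition of the envelopes, on nonnegative utilities $\Phi_n$ is monotone, subadditive and positively homogeneous, and it commutes with the addition of constants.

Take $p:=\gamma$, $a:=1-\gamma$ and $u_\infty(w):=w^a$. By Proposition \ref{prop:crit}, proved in the Appendix, $\Phi_n(u_\infty)=c_n$ and $\Phi_\infty(u_\infty)=\infty$. Let $u_0:=0$, and
$$
u_T(w):=\frac{Tw^a}{T+w^a},\qquad 0<T<\infty .
$$
For $T>0$ these functions are strictly increasing and strictly concave. Moreover $|u_T-u_{T'}|\le|T-T'|$, and $u_T\uparrow u_\infty$ as $T\to\infty$. The gain of any fixed ladder under $u_T$ converges to its gain under $u_\infty$. Hence Theorem \ref{thm:main} shows that $\Phi_\infty(u_T)\to\infty$.

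Put $\delta_j:=2^{-j}\varepsilon_j/c_j$ and $U_0:=0$. We construct $U_j:=U_{j-1}+\delta_ju_{T_j}$ inductively so that
$$
\Phi_\infty(U_j)=2(\varepsilon_0-\varepsilon_j).
$$
Indeed, $T\mapsto\Phi_\infty(U_{j-1}+\delta_ju_T)$ is Lipschitz, equals $2(\varepsilon_0-\varepsilon_{j-1})$ at $T=0$, and tends to infinity. So a suitable $T_j>0$ exists.

Let $U:=\sum_{j\ge1}\delta_ju_{T_j}$. On the half-plane ${\rm Re}\,w>0$ we have $|u_T(w)|\le|w|^a$, so the series converges locally uniformly there and $U$ is analytic. It is strictly increasing and strictly concave. The conditions at $0$ and at $\infty$ follow from $\delta_1u_{T_1}\le U\le(\sum_j\delta_j)u_\infty$.

For every finite $n$,
$$
\Phi_n(U)\le\Phi_\infty(U_n)+c_n\sum_{j>n}\delta_j\le2(\varepsilon_0-\varepsilon_n)+\varepsilon_n=2\varepsilon_0-\varepsilon_n .
$$
On the other hand, $\Phi_\infty(U)\ge\sup_j\Phi_\infty(U_j)=2\varepsilon_0$. Therefore $V(0,1)=2\varepsilon_0$ and $V(0,1)-V_n(0,1)\ge\varepsilon_n$. By Theorem \ref{thm:test} (ii), $V$ is finite on $D$.
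\end{proof}

\section{Appendix: power utility function}

\begin{proof}[Proof of Proposition \ref{prop:lp}]
\textit{Step 1: Upper bound.}
Let $\#\ell\le k$ and $|\ell|\le1$. Let $\vartheta_j$ be the total size of the lots with level in $[2^jy,2^{j+1}y)$. At most $k$ of these numbers are nonzero. By the subadditivity of $U$ and H\"older's inequality,
$$
J(0,\ell)\le\sum_j\pi_y(2^jy)\,(2^{j+1}y\vartheta_j)^a=2^a\sum_j\alpha_j\vartheta_j^a\le2^aN_k .
$$
Since $N_{n+2}\le2^pN_{n+1}$, Theorem \ref{thm:main} gives $V_n(0,y)\le4N_{n+1}$.

\smallskip\noindent\textit{Step 2: Lower bound.}
As $L_1(0,y)\ge\sup_j\alpha_j$, we may assume that $\alpha$ is bounded. Let $r:=2^{-a/2}$, and call an index $j$ \emph{good} if $\pi_y(2^{j+1}y)\le r\,\pi_y(2^jy)$. If $j$ is not good, then $\alpha_j<r\alpha_{j+1}$. Since $\alpha$ is positive and bounded, each $j$ has a first good index $j'\ge j$, and $\alpha_j\le r^{j'-j}\alpha_{j'}$.

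Let $A$ be a nonempty finite set of at most $k$ indices, and let $A':=\{j':j\in A\}$. Summing a geometric series gives
$$
\sum_{j\in A}\alpha_j^{1/p}\le\frac1{1-r}\sum_{j\in A'}\alpha_j^{1/p}.
$$
Consider the ladder with levels $2^jy$, $j\in A'$, and with sizes $\theta_j$ proportional to $\alpha_j^{1/p}$ and of sum $1$. The events $\{2^jy\le Y^*<2^{j+1}y\}$ are disjoint. For $j\in A'$ their probability is at least $(1-r)\pi_y(2^jy)$. Hence
$$
L_k(0,y)\ge(1-r)\sum_{j\in A'}\alpha_j\theta_j^a=(1-r)\Big(\sum_{j\in A'}\alpha_j^{1/p}\Big)^p\ge(1-r)^2\Big(\sum_{j\in A}\alpha_j^{1/p}\Big)^p .
$$
We conclude by Theorem \ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:crit}]
For $c>0$, let $\tilde U(c):=\sup_{t\ge0}\{t^a-ct\}=p(a/c)^{a/p}$. The supremum is attained at $t=(a/c)^{1/p}$, and \eqref{eq:cn} reads $c_{n+1}=c_n+\tilde U(c_n)$.

\smallskip\noindent\textit{Step 1: Asymptotics.}
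The recursion is increasing and has no fixed point, so $c_n\uparrow\infty$. Then
$$
c_{n+1}^{1/p}-c_n^{1/p}=c_n^{1/p}\Big[\big(1+p\,a^{a/p}c_n^{-1/p}\big)^{1/p}-1\Big]\;\longrightarrow\;a^{a/p},
$$
which gives $c_n\sim a^an^p$.

\smallskip\noindent\textit{Step 2: Upper bound.}
We may assume that the concave function $h(z):=\bar U^1(0,z)$ is finite. Put $\rho:=h^{1/a}\ge R$, and
$$
M_c(x,z):=\big(c+\tilde U(c)\big)h(z)+c\,x\,h(z)/\rho(z).
$$
This function is affine in $x$. For $x\le0$ it is a concave nondecreasing function of $h$, because $h/\rho=h^{1-1/a}$; hence it is concave in $z$. By the definition of $\tilde U$ and scaling,
\begin{equation}\label{eq:young}
t^a\le\tilde U(c)\,h+c\,t\,h/\rho\qquad\text{for }t\ge0 .
\end{equation}
We claim that, for $j\in\{2n,2n+1\}$,
\begin{equation}\label{eq:pow}
\bar U^j\le x^a+c_nh\ \ \text{if }x\ge0,\qquad\quad\bar U^j\le M_c\ \ \text{if }x\le0\text{ and }c\ge c_n .
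\end{equation}
The bounds are concave in $z$, so it suffices to treat $j=2n$. For $n=0$, the first one follows from subadditivity, and the second one from \eqref{eq:young} with $t=x+\rho$.

Assume \eqref{eq:pow} for $n$, and let $c\ge c_n$. By \eqref{eq:young}, $x^a+c_nh\le M_c$ for $x\ge0$. Thus $\bar U^{2n+1}\le M_c$ on all of $\bar D$, and so $\bar U^{2n+2}\le M_c$. Next, consider the function equal to $M_{c_n}$ for $x\le0$, and to
$$
M_{c_n}\wedge(x^a+c_{n+1}h)=c_{n+1}h+x^a\wedge(c_nxh/\rho)\qquad\text{for }x\ge0 .
$$
It is concave in $x$ and dominates $\bar U^{2n+1}$. It therefore dominates $\bar U^{2n+2}$, which completes the proof of \eqref{eq:pow} for $n+1$.

\smallskip\noindent\textit{Step 3: The critical geometric Brownian motion.}
If $\gamma=p$, then $S(y)=y^a$ and $\bar U^0(0,z)=z$, so that $V_0(0,y)=y^a$. Suppose that $V_n(0,b)\ge c_nb^a$ for all $b>0$, as is the case for $n=0$. For $x\ge0$ and $b\ge y$, Lemma \ref{lem:basic} (i) and (ii) give
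$$
V_n(x,y)\ge c_ny^a+\big(1-(y/b)^a\big)x^a .
$$
Letting $b\to\infty$, we obtain $V_n(x,y)\ge x^a+c_ny^a$. Now let $t:=(a/c_n)^{1/p}\in(0,1)$. By Lemma \ref{lem:basic} (iii),
\begin{align*}
V_{n+1}(0,y)&\ge(1-t)\,V_n(ty,y)+t\,V_n\big((t-1)y,y\big)\\
&\ge\big[(1-t)(t^a+c_n)+t\cdot t^a\big]y^a=\big[c_n+\tilde U(c_n)\big]y^a=c_{n+1}y^a .
\end{align*}
By induction, the upper bound of Step 2 is attained for every $n$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{ast} A. Aggarwal, B. Schieber and T. Tokuyama, Finding a minimum-weight $k$-link path in graphs with the concave Monge property and applications, \emph{Discrete Comput. Geom.} 12 (1994), 263--280.

\bibitem{al} S. Alaei, Bayesian combinatorial auctions: expanding single buyer mechanisms to many buyers, \emph{SIAM J. Comput.} 43 (2014), 930--972.

\bibitem{bk} F. M. Baldursson and I. Karatzas, Irreversible investment and industry equilibrium, \emph{Finance Stoch.} 1 (1997), 69--89.

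\bibitem{frt} E. Fabre, G. Royer and N. Touzi, Liquidation of an indivisible asset with independent investment, arXiv:1312.2754. Statement numbers refer to this version.

\bibitem{hh} V. Henderson and D. Hobson, An explicit solution for an optimal stopping/optimal control problem which models an asset sale, \emph{Ann. Appl. Probab.} 18 (2008), 1681--1705.

\bibitem{hh11} V. Henderson and D. Hobson, Optimal liquidation of derivative portfolios, \emph{Math. Finance} 21 (2011), 365--382.

\bibitem{hh13} V. Henderson and D. Hobson, Risk aversion, indivisible timing options, and gambling, \emph{Oper. Res.} 61 (2013), 126--137.

\bibitem{ks} U. Krengel and L. Sucheston, On semiamarts, amarts, and processes with finite value, in \emph{Probability on Banach Spaces}, Dekker, New York, 1978, 197--266.

\end{thebibliography}

\end{document}
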